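# On the Undecidability of Local Expansion and Contraction of DL-Lite Knowledge Bases

Claude

*Autonomous unpublished manuscript*

**Abstract.** Model-based semantics evolve a knowledge base by changing its models as little as possible. Zheleznyakov, Kharlamov, Nutt and Calvanese showed that for DL-Lite the result is in general not expressible in DL-Lite. They suggested approximating it or moving to a richer logic. We prove limits to both remedies.

Under the local semantics that minimises the number of changed atoms, it is undecidable whether a given fact survives the insertion, or the removal, of one fact. This holds for a fixed TBox with functional roles, even though each model changes in at most a constant number of atoms. Hence optimal approximations are not computable, and no effectively given decidable fragment of first-order logic expresses all results. For the two local semantics that minimise changed symbols, we prove undecidability in the presence of role inclusions.

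Matching decidability results then settle instance checking after ABox expansion and contraction for six of their eight semantics, in each of their three logics. The two semantics that compare sets of atoms by inclusion are not treated.

## 1. Introduction

Description Logics (DLs) represent knowledge in two layers: a TBox of general axioms and an ABox of facts. Facts change often, so a DL system needs operations that add a fact to a knowledge base (KB) or withdraw one while the TBox stays in force. These operations are called ABox *expansion* and *contraction*.

In model-based approaches, the result consists of the interpretations that meet the request and are closest to the old models. Zheleznyakov et al. [19] arrange these approaches along three dimensions:

1. distance is minimised for each old model separately (*local*, $\mathbb L$) or over all of them (*global*, $\mathbb G$);
2. it is measured in *atoms* ($a$) or in *symbols* ($s$);
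3. differences are compared by *inclusion* ($\subseteq$) or by *cardinality* ($\#$).

They prove that DL-Lite is not closed under ABox expansion or contraction for any of the four local semantics. In their conclusions they propose to approximate the results, and they ask for the smallest extensions of DL-Lite that capture them.

Their counterexamples rest on the absence of disjunction, a feature that many decidable DLs have. In this work we show that the obstacle is computational. We study *instance checking*, that is, whether a given fact holds throughout the result. Our contributions are the following.

- Under $\mathbb L^a_\#$, the first-order version of Forbus's update [9], instance checking after expansion or contraction by one fact is undecidable in DL-Lite$_{\mathcal F}$. The TBox, the changed fact and the query are fixed, and the number of changed atoms is bounded by a constant (Section 4).
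- Every recursively enumerable fragment of first-order logic with decidable instance checking fails to express some $\mathbb L^a_\#$-expansion of a DL-Lite$_{\mathcal F}$ KB. This includes the DL behind OWL 2 (Section 4.3).
- With role inclusions and no functionality, instance checking is undecidable under $\mathbb L^s_\subseteq$ and $\mathbb L^s_\#$ for both operations, and under $\mathbb L^a_\#$ for expansion (Section 5).
- All remaining cases in Table 1 are decidable (Section 6).

| Semantics | DL-Lite$_{core}$ | DL-Lite$_{\mathcal F}$ | DL-Lite$_{\mathcal{FR}}$ |
|---|---|---|---|
| $\mathbb L^a_\#$ | decidable | **r.e.-complete** | **r.e.-complete** |
| $\mathbb L^s_\subseteq,\ \mathbb L^s_\#$ | decidable | decidable | **undecidable** |
| $\mathbb G^a_\#,\ \mathbb G^s_\subseteq,\ \mathbb G^s_\#$ | decidable | decidable | decidable |

*Table 1: Instance checking after ABox evolution. Every entry holds for expansion and for contraction; "r.e." means recursively enumerable.*

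**Structure of the Paper.** Sections 2 and 3 fix the logics and the framework. Sections 4 and 5 contain the lower bounds, and Section 6 the upper bounds. Section 7 discusses related work and Section 8 concludes.

## 2. Preliminaries

We use the logics of [19]. A *role* is a role name $P$ or its inverse $P^-$. A *basic concept* is a concept name or $\exists R$ for a role $R$, and a *concept* is a basic concept or its negation.

- A DL-Lite$_{core}$ TBox is a finite set of inclusions $B\sqsubseteq C$, where $B$ is basic and $C$ is a concept.
- DL-Lite$_{\mathcal F}$ adds functionality assertions $(\mathsf{funct}\ R)$.
- DL-Lite$_{\mathcal{FR}}$ also adds role inclusions, whose right-hand role names may not occur in functionality assertions.

An ABox is a finite set of *membership assertions* $B(a)$ and $P(a,b)$. A KB is a union $\mathcal K=\mathcal T\cup\mathcal A$ of a TBox and an ABox.

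All interpretations have the same countably infinite domain $\Delta$, and constants denote themselves. We interpret the finite set $\Sigma$ of concept and role names in the input, and identify an interpretation with its set of true atoms. Role atoms are also called *edges*. The *type* of an element is the set of basic concepts containing it.

By the Löwenheim–Skolem theorem, entailment over $\Delta$ is first-order entailment from axioms saying that the domain is infinite and the constants are distinct. It is therefore r.e. and compact.

**Tilings.** A *domino system* is a finite set $D$ of tiles with binary relations $\to_H$ and $\to_V$. A *tiling* of $\mathbb N^2$ or $\mathbb Z^2$ is a map $f$ into $D$ such that $f(p)\to_H f(p+(1,0))$ and $f(p)\to_V f(p+(0,1))$ for all points $p$. A word $w=t_0\dots t_n$ over $D$ is *solvable* if some tiling of $\mathbb N^2$ has $f(i,0)=t_i$ for all $i\le n$.

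The classical encoding of computations by tilings, applied to a universal Turing machine, gives a domino system whose set of unsolvable words is r.e.-complete (see [3, 17]). We fix such a system and make two harmless assumptions.

- Every tiling of $\mathbb N^2$ extends to $\mathbb Z^2$. To ensure this, add a tile that may stand to the left of or below every tile, including itself.
- Every tile has a *parity* in $\{0,1\}$, which $\to_H$ flips and $\to_V$ preserves. To ensure this, pass to $D\times\{0,1\}$.

To show that $w$ is solvable, it suffices to find a set with two commuting maps $h,v$, an element $c_0$, and an assignment of tiles that respects $\to_H$ along $h$, respects $\to_V$ along $v$, and gives $h^i(c_0)$ the tile $t_i$. The point $(i,j)$ then receives the tile of $h^iv^j(c_0)$.

We encode $w$ by the ABox
$$\mathcal A_w=\{\mathit{Cell}(c_0)\}\cup\{T_{t_i}(c_i)\mid i\le n\}\cup\{H(c_i,c_{i+1})\mid i<n\},$$
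where $T_t$ is a concept name for each tile $t$.

## 3. Expansion and Contraction Framework

### 3.1. Logical Formalism

Let $\mathcal I\ominus\mathcal J$ be the symmetric difference of two interpretations, and let $\mathit{diff}(\mathcal I,\mathcal J)$ be the set of symbols that they interpret differently. We consider three distances:
$$\mathit{dist}^a_\#=|\mathcal I\ominus\mathcal J|,\qquad \mathit{dist}^s_\subseteq=\mathit{diff}(\mathcal I,\mathcal J),\qquad \mathit{dist}^s_\#=|\mathit{diff}(\mathcal I,\mathcal J)|.$$
Sets are compared by inclusion. All infinite differences have the same cardinality.

A *target* $\theta$ for $\mathcal K=\mathcal T\cup\mathcal A$ is either $\mathcal T\cup\mathcal N$ for an ABox $\mathcal N$, or $\mathcal T\wedge\neg\varphi$ for a membership assertion $\varphi$. A model of $\theta$ is *closest* to $\mathcal I$ if no model of $\theta$ is at a strictly smaller distance from $\mathcal I$.

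Under a local semantics, $\mathit{Res}(\mathcal K,\theta)$ consists of the models of $\theta$ that are closest to some model of $\mathcal K$. Under a global semantics, it consists of the second components of the pairs in $\mathit{Mod}(\mathcal K)\times\mathit{Mod}(\theta)$ of minimal distance. As in [19], the *ABox expansion* and the *ABox contraction* of $\mathcal K$ by $\mathcal N$ are, respectively,
$$\mathit{Res}(\mathcal K,\mathcal T\cup\mathcal N)\qquad\text{and}\qquad \mathit{Mod}(\mathcal K)\cup\bigcup_{\varphi\in\mathcal N}\mathit{Res}(\mathcal K,\mathcal T\wedge\neg\varphi).$$

*Instance checking* asks, given $\mathcal K$, $\mathcal N$ and a membership assertion $\alpha$, whether $\alpha$ holds in every member of the result. We assume that $\mathcal K$ and the targets are satisfiable.

The framework of [19] also expects coherent inputs, in which each symbol is nonempty in some model. The KBs of our reductions meet this requirement: they are satisfiable, and none of their disjointness axioms joins two basic concepts with a common subconcept.

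**Example 3.1.** Consider the ABox $\{\mathit{Team}(a),\mathit{ledBy}(a,b)\}$ and the TBox
$$\begin{gathered}\mathit{Team}\equiv\mathit{Funded},\quad \mathit{Team}\sqsubseteq\exists\mathit{ledBy},\quad(\mathsf{funct}\ \mathit{ledBy}^-),\\ \exists\mathit{ledBy}^-\sqsubseteq\mathit{Staff},\quad\exists\mathit{ledBy}^-\sqsubseteq\neg\mathit{Busy}.\end{gathered}$$
We contract $\mathit{Staff}(b)$ under $\mathbb L^a_\#$, starting from a model in which $b$ is the only leader of $a$. Beyond the forced deletions, dissolving the team costs two atoms. Appointing a new leader costs one atom if some staff member is neither busy nor a leader, and at least two otherwise. So $\mathit{Team}(a)$ can be lost exactly when *every* staff member is occupied. ∎

That any element may replace a lost witness was observed in [19, Example 4.6]. We use this to impose universal conditions on the old model.

To adjust costs, we give a concept name *weight* $k$ by adding $k-1$ fresh names and inclusions that make all $k$ names equivalent. Removing an element from such a concept changes $k$ atoms.

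### 3.2. Bounded Change Is First-Order

**Lemma 3.2.** *From a first-order sentence $\psi$ and $d\in\mathbb N$ one can compute a sentence $\mathit{near}_d(\psi)$ that holds in $\mathcal I$ iff some model $\mathcal J$ of $\psi$ has $|\mathcal I\ominus\mathcal J|\le d$.*

*Proof.* Take a disjunction over all lists of at most $d$ symbols. For each list, quantify existentially over arguments for these symbols, which yields at most $d$ atoms. In $\psi$, replace each atomic formula over $\Sigma$ by its exclusive disjunction with the statement that it is one of those atoms. ∎

We let $\mathit{near}_{-1}(\psi)$ be false.

## 4. Undecidability under the Atom-based Semantics

### 4.1. Enforcing a Grid by Costs

Let $\mathcal T_0$ consist of the following axioms, for $e\in\{0,1\}$ and all tiles $t$ of parity $e$:
$$\begin{gathered}(\mathsf{funct}\ R)\ \text{ for } R\in\{H,H^-,V,V^-,R_0,R_1\},\\ \exists H^-\sqsubseteq\mathit{Cell},\qquad\exists V^-\sqsubseteq\mathit{Cell},\qquad T_t\sqsubseteq C_e,\qquad M_e\sqsubseteq\exists R_e^-.\end{gathered}$$
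Let $\Sigma_0$ be its signature.

The last axiom is the essential one. Suppose that an element of $M_e$ has exactly two $R_e$-predecessors. Deleting both incoming edges forces a third change, while deleting two unrelated edges need not. A lower bound on costs can therefore force two edges to meet.

A *test* is a list $(S_1,\mathcal B_1),\dots,(S_\ell,\mathcal B_\ell)$ together with a *threshold* $k$. Here $S_i$ is a basic concept and $\mathcal B_i$ is a set of basic concepts. A tuple $(z_1,\dots,z_\ell)$ is *eligible* in $\mathcal I$ if $z_i\in S_i^{\mathcal I}$ for all $i$. An interpretation $\mathcal J$ *clears* the tuple if $z_i\notin B^{\mathcal J}$ for all $i$ and all $B\in\mathcal B_i$.

Let $\mathcal I$ be a model of $\mathcal T_0$.

- $\mathcal I$ *passes* the test if every model of $\mathcal T_0$ that clears a tuple eligible in $\mathcal I$ differs from $\mathcal I$ in at least $k$ atoms.
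- $\mathcal I$ *fails* the test if it has an eligible tuple such that each $z_i$ belongs in $\mathcal I$ to some member of $\mathcal B_i$, and deleting fewer than $k$ atoms yields a model of $\mathcal T_0$ that clears the tuple.

We do not need these two notions to be complementary. We use the following tests.

| | List | Threshold | Parameters |
|---|---|---|---|
| T1 | $(\mathit{Cell},\{\mathit{Cell}\}\cup\mathcal B)$ | 4 | $\mathcal B=\{\exists H\}$, $\{\exists V\}$ or $\{T_t\mid t\in D\}$ |
| T2 | $(T_t,\{\exists P\}),\ (T_{t'},\{\exists P^-\})$ | 2 | $P\in\{H,V\}$ and $t\not\to_P t'$ |
| T3 | $(\exists R_e^-,\{\exists R_e^-\})$ | 3 | $e\in\{0,1\}$ |
| T4 | $(C_e,\{\exists P,\exists R_e\}),$ $(\mathit{Cell},\{\exists P^-,\exists Q\}),$ $(C_{1-e},\{\exists Q^-,\exists R_e\})$ | 5 | $e\in\{0,1\}$ and $(P,Q)=(H,V)$ or $(V,H)$ |

**Lemma 4.1.**

1. *If $w$ is solvable, then $\mathcal T_0\cup\mathcal A_w$ has a model that passes all tests. Any given finite set of constants outside $\mathcal A_w$ can be kept out of its atoms.*
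2. *If $w$ is unsolvable, then every model of $\mathcal T_0\cup\mathcal A_w$ fails some test.*

*Proof.* (1) Take a tiling of $\mathbb Z^2$ that extends $w$. The cells are the points of $\mathbb Z^2$, with $c_i=(i,0)$. The roles $H,V$ are the two successor relations, and $T_t$ and $C_e$ record tiles and parities.

For each cell $p$ of parity $e$, add a new element $o_p$ and the atoms
$$R_e(p,o_p),\qquad R_e(p+(1,1),o_p),\qquad M_e(o_p).$$
Parity alternates along diagonals, so each cell has exactly one $R_0$-edge and one $R_1$-edge. Add the given constants as isolated elements, and identify the domain with $\Delta$. We check the tests.

*T1.* Clearing a cell deletes its $\mathit{Cell}$ atom, hence its two incoming edges, and also an outgoing edge or a tile atom.

*T2.* In an eligible pair $(x,y)$, the cell $y$ is not the $P$-successor of $x$. So the $P$-edge leaving $x$ differs from the one entering $y$, and both are deleted.

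*T3.* Clearing $o_p$ deletes two edges and $M_e(o_p)$.

*T4.* In an eligible triple $(x,y,z)$ we have $x\ne z$ by parity, so two $R_e$-edges are deleted. So are at least one $P$-edge and one $Q$-edge. Unless both $P(x,y)$ and $Q(y,z)$ hold, a fifth edge is deleted. If both hold, then $z=x+(1,1)$, and $o_x$ loses both of its edges. Then either $M_e(o_x)$ is deleted or a new edge into $o_x$ is added, which is a fifth change.

(2) Suppose that a model fails no test. We show that $w$ is solvable.

If a cell had no $H$-successor, no $V$-successor or no tile, we could clear it for the corresponding test T1 by deleting its $\mathit{Cell}$ atom and its at most two incoming $H$- and $V$-edges. So $H$ and $V$ define maps $h$ and $v$ on the cells, and every cell has a tile. Choose one tile for each cell, taking $t_i$ at $c_i$.

If a $P$-edge joined incompatible tiles, deleting it would clear its endpoints for T2, because $P$ and $P^-$ are functional. So the tiles respect $\to_H$ and $\to_V$.

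An element with exactly one $R_e$-predecessor could be cleared for T3 by at most two deletions. So there is no such element.

Now let $x$ be a cell whose tile has parity $e$, and put $y=h(x)$ and $z=v(y)$. The triple $(x,y,z)$ is eligible for T4 with $(P,Q)=(H,V)$. Delete $H(x,y)$, $V(y,z)$, and the $R_e$-edges leaving $x$ and $z$. By functionality, this removes at most four atoms and clears the triple.

Since the test is not failed, the outcome is not a model of $\mathcal T_0$. The only axiom it can violate is $M_e\sqsubseteq\exists R_e^-$. Hence the $R_e$-predecessors of some element $o$ form a nonempty subset of $\{x,z\}$. There are at least two of them. Thus $o$ is the unique $R_e$-successor of $x$, and $z$ is the unique $R_e$-predecessor of $o$ other than $x$.

The same argument with $(P,Q)=(V,H)$ gives the same description of $h(v(x))$. So $h$ and $v$ commute, and $w$ is solvable. ∎

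### 4.2. Running the Tests by Changing One Fact

**Theorem 4.2.** *There are a DL-Lite$_{\mathcal F}$ TBox $\mathcal T$, a number $d$, and a computable map from words $w$ to KBs $\mathcal K_w$ with TBox $\mathcal T$, such that the following are equivalent under $\mathbb L^a_\#$:*

1. *$w$ is unsolvable;*
2. *$G(a)$ holds after contraction of $\mathcal K_w$ by $\mathit{On}(b)$;*
3. *$G(a)$ holds after expansion of $\mathcal K_w$ by $\mathit{Off}(b)$.*

*For both operations, every model of $\mathcal K_w$ is within distance $d$ of a model of the target.*

*Proof.* For a test $\tau$, write $(S_{\tau i},\mathcal B_{\tau i})$ for its entries and $k_\tau\le5$ for its threshold. Introduce a role $U_{\tau i}$ for every entry of every test, and one more role $U_0$. Let $\mathcal U$ be the set of these roles, and let $m=|\mathcal U|$.

Introduce concept names $\mathit{On}$ and $\mathit{Off}$, and the following weighted names:

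- $G$, of weight $m+10$;
- $Z_\tau$, of weight $10-k_\tau$, for each test $\tau$;
- $L_U$, of weight $10$, for each $U\in\mathcal U$.

The TBox $\mathcal T$ consists of $\mathcal T_0$, the axioms for the weights, and the following axioms, for all $U\in\mathcal U$, tests $\tau$ and indices $i$.

- **(F1)** $(\mathsf{funct}\ U^-)$, $\ G\sqsubseteq\exists U$, and $\mathit{Off}\sqsubseteq\neg\mathit{On}$.
- **(F2)** $\exists U^-\sqsubseteq\mathit{On}$, $\ S_{\tau i}\sqsubseteq\mathit{On}$, and $Z_\tau\sqsubseteq\mathit{On}$.
- **(F3)** $\exists U^-\sqsubseteq\neg L_U$, $\ \exists U^-\sqsubseteq\neg Z_\tau$, and $\exists U_{\tau i}^-\sqsubseteq\neg B$ for $B\in\mathcal B_{\tau i}$.
- **(F4)** $S_{\tau i}\sqsubseteq\neg L_{U_{\tau i}}$, and $Z_\tau\sqsubseteq\neg L_U$ whenever $U$ is not one of the roles of $\tau$.
- **(F5)** $Z_\tau\sqsubseteq\neg Z_\sigma$ for $\sigma\neq\tau$. Also $Z_\tau\sqsubseteq\neg B$ and $\exists U_0^-\sqsubseteq\neg B$ for every basic concept $B$ over $\Sigma_0$.

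With fresh constants $a$, $b$ and $s_\tau$, the ABox of $\mathcal K_w$ is
$$\mathcal A_w\cup\{G(a)\}\cup\{U(a,b)\mid U\in\mathcal U\}\cup\{Z_\tau(s_\tau)\mid\tau\text{ a test}\}.$$

We first consider contraction, with target $\theta=\mathcal T\wedge\neg\mathit{On}(b)$. Let $\mathcal I\models\mathcal K_w$. Every model of $\theta$ lacks $\mathit{On}(b)$ and the $m$ atoms $U(a,b)$. The *extra cost* of a model of $\theta$ is the number of its other differences from $\mathcal I$.

Let $\mathcal I^-$ be $\mathcal I$ without these $m+1$ atoms. By (F1), $b$ has no incoming $U$-edge in $\mathcal I^-$. By (F3) and (F5), it lies in no $Z_\tau$ and no $S_{\tau i}$. So $\mathcal I^-$ can violate only the axioms $G\sqsubseteq\exists U$, and only at $a$.

Removing $a$ from $G$ in $\mathcal I^-$ therefore gives a model of $\theta$ with extra cost $m+10$. We call it the *default model*. Every model of $\theta$ that falsifies $G(a)$ has extra cost at least $m+10$.

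*Case 1: $w$ is unsolvable.* By Lemma 4.1, the $\Sigma_0$-part of $\mathcal I$ fails some test $\tau$ at a tuple $(z_i)_i$. Modify $\mathcal I^-$ as follows:

- delete the fewer than $k_\tau$ atoms that clear the tuple;
- remove $s_\tau$ from $Z_\tau$;
- add $U_{\tau i}(a,z_i)$ for each $i$, and $U(a,s_\tau)$ for every other $U\in\mathcal U$.

The deletions violate no axiom, so it remains to check the targets of the new edges.

In $\mathcal I$, the element $z_i$ belongs to a member of $\mathcal B_{\tau i}$, so by (F3) it had no incoming $U_{\tau i}$-edge. Since $z_i\in S_{\tau i}^{\mathcal I}$, it differs from $b$, lies in $\mathit{On}$, and lies neither in $L_{U_{\tau i}}$ nor in any $Z_\sigma$. It has been cleared of $\mathcal B_{\tau i}$.

Since $s_\tau\in Z_\tau^{\mathcal I}$, the element $s_\tau$ had no incoming edge of a role in $\mathcal U$. It lies in $\mathit{On}$. It lies in no other $Z_\sigma$, in no basic concept over $\Sigma_0$, and in no $L_U$ for the roles $U$ now sent to it.

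We thus have a model of $\theta$ with extra cost at most
$$(k_\tau-1)+(10-k_\tau)+m=m+9.$$
Hence every model closest to $\mathcal I$ satisfies $G(a)$. So does every model of $\mathcal K_w$, and $G(a)$ holds after contraction.

*Case 2: $w$ is solvable.* Take the model of Lemma 4.1(1), with $a$, $b$ and all $s_\tau$ isolated. Extend it to $\mathcal I$ by
$$\begin{gathered}G=\{a\},\quad U=\{(a,b)\},\quad Z_\tau=\{s_\tau\},\quad\mathit{On}=\Delta,\quad\mathit{Off}=\emptyset,\\ L_{U_0}=\Delta\setminus(\{b\}\cup\{s_\sigma\mid\sigma\text{ a test}\}),\\ L_{U_{\tau i}}=\Delta\setminus(\{b\}\cup S_{\tau i}^{\mathcal I}\cup\{s_\sigma\mid\sigma\ne\tau\}).\end{gathered}$$
This is a model of $\mathcal K_w$.

Let $\mathcal J\models\theta$ satisfy $G(a)$. For each $U\in\mathcal U$, it has a new $U$-edge from $a$ to an element other than $b$. We show that it makes at least ten changes beyond these $m$ edges and the forced deletions.

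If the target of the new $U_0$-edge lies in $L_{U_0}^{\mathcal I}$, then (F3) forces ten changes. Otherwise the target is some $s_\tau$, which must leave $Z_\tau$ at cost $10-k_\tau$. Let $z_i$ be the target of the new $U_{\tau i}$-edge. One of the following holds.

- Some $z_i$ lies in $L_{U_{\tau i}}^{\mathcal I}$. This costs $10$.
- Some $z_i$ is $s_\sigma$ with $\sigma\neq\tau$. This costs $10-k_\sigma\ge k_\tau$.
- The tuple $(z_i)_i$ is eligible in $\mathcal I$. By (F3), $\mathcal J$ clears it. Since the test is passed, this costs at least $k_\tau$ atoms over $\Sigma_0$.

In each case $\mathcal J$ has extra cost at least $m+10$. So the default model is closest to $\mathcal I$, and it falsifies $G(a)$.

Finally we turn to expansion. No model of $\mathcal K_w$ contains $\mathit{Off}(b)$, and this atom can be freely added to or removed from any model of $\theta$. So the closest models for the two targets differ only in that atom. The default model shows that $d=2m+12$ suffices. ∎

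### 4.3. Consequences for Approximation and Expressibility

Call a theory an *optimal approximation* of a result if it entails exactly the membership assertions over $\Sigma$ that hold throughout the result. Theorem 4.2 shows that no algorithm computes optimal approximations in a logic with decidable instance checking, even with auxiliary symbols.

The bound $d$ gives more. For exact representations, we can rule out existence as well as computability.

**Corollary 4.3.** *Let $\mathcal L$ be an r.e. set of first-order sentences for which entailment of membership assertions over $\Delta$ is decidable. Then, for some $w$, the $\mathbb L^a_\#$-expansion of $\mathcal K_w$ by $\mathit{Off}(b)$ is not the set of models of any $\Sigma$-sentence of $\mathcal L$. Nevertheless, all these expansions are first-order definable.*

*Proof.* Let $\theta=\mathcal T\cup\{\mathit{Off}(b)\}$. Since distance is symmetric, the expansion is defined by
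$$\chi_w=\theta\wedge\bigvee_{j\le d}\mathit{near}_j\bigl(\mathcal K_w\wedge\neg\mathit{near}_{j-1}(\theta)\bigr).$$
Suppose that every $\chi_w$ had an equivalent in $\mathcal L$. Equivalence is r.e., so we could find one by enumeration. Testing whether it entails $G(a)$ would then decide whether $w$ is solvable. ∎

The corollary applies to $C^2$, the two-variable logic with counting [10], and to $\mathcal{SROIQ}$ [12], which underlies OWL 2. Both have decidable satisfiability. Both can state that constants are distinct and, using fresh symbols, that the domain is infinite.

## 5. Undecidability under the Symbol-based Semantics

This section uses role inclusions and no functionality. If $W\sqsubseteq P$ and the symbol $P$ is left unchanged, then new $W$-edges must follow old $P$-edges. A change can thus search the old model for a tree-shaped pattern.

### 5.1. Patterns

A *pattern* is a finite rooted tree. Its edges point away from the root and are labelled by role names. Its nodes carry sets of concepts as labels, and some pairs of nodes may be declared distinct. A *match at $x$* is a map $\mu$ from the nodes to $\Delta$ that sends the root to $x$, respects edges and labels, and separates the declared pairs.

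For a pattern $\pi$, take a fresh role $U_v$ for each node $v$, and write $U_\pi$ for the role of the root. The TBox $\mathcal T(\pi,U)$ contains

- $\exists U_u^-\sqsubseteq\exists U_v$ and $U_v\sqsubseteq P$ for each edge $u\to v$ labelled $P$;
- $\exists U_v^-\sqsubseteq C$ for each label $C$ of $v$;
- $\exists U_v^-\sqsubseteq\neg\exists U_{v'}^-$ for each declared pair $v,v'$.

In a model of this TBox, $\pi$ matches at every element of $\exists U_\pi^-$. Conversely, we can *trace* a match $\mu$ at $x$: set $U_v=\{(\mu(u),\mu(v))\}$ for each edge $u\to v$, and give $U_\pi$ the range $\{x\}$. This satisfies $\mathcal T(\pi,U)$ without changing any other symbol.

The following patterns, with $P\in\{H,V\}$, are the *defects*:

1. a single node labelled $\neg T_t$ for all tiles $t$;
2. a single node labelled $\neg\exists P$;
3. a root with a $P$-child labelled $\neg\mathit{Cell}$;
4. a root labelled $T_t$ with a $P$-child labelled $T_{t'}$, where $t\not\to_Pt'$;
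5. a root with an $HV$-path and a $VH$-path, whose ends are declared distinct.

Suppose that no defect matches at any cell of a model of $\mathcal A_w$. Then we can choose for every cell a tile and successor cells $h(x),v(x)$, in agreement with $\mathcal A_w$. The tiles are compatible and the two maps commute, so $w$ is solvable.

We merge the defects into one pattern, adapting a technique from query answering [11]. Let $\pi$ have an unlabelled root with, for each defect $\tau$, an edge labelled by a fresh role $E_\tau$ to the root of a copy of $\tau$.

Let $\mathcal T_1$ contain $\mathcal T(\tau,U)$ for every defect $\tau$, with separate roles for different defects. For all defects $\tau\ne\sigma$, let it also contain
$$\begin{gathered}\mathit{Cell}\sqsubseteq\exists Q_\tau^-,\qquad Q_\tau\sqsubseteq E_\tau,\qquad\exists Q_\tau\sqsubseteq\exists U_\sigma,\qquad U_\tau\sqsubseteq E_\tau,\\ F\sqsubseteq\neg\exists Q_\tau,\qquad F\sqsubseteq\neg\exists P^-\ \text{ for }P\in\{H,V,E_\tau\}.\end{gathered}$$
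Put $\mathcal A_w'=\mathcal A_w\cup\{F(b)\}\cup\{\exists U_\tau(b)\mid\tau\text{ a defect}\}$.

**Lemma 5.1.**

1. *If $w$ is unsolvable, then in every model of $\mathcal T_1\cup\mathcal A'_w$ the pattern $\pi$ has a match whose image avoids $F$.*
2. *If $w$ is solvable, then $\mathcal T_1\cup\mathcal A'_w$ has a model in which $\pi$ matches at $b$ and nowhere else.*

*Proof.* (1) Some defect $\tau$ matches at a cell $x$. Let $y$ be a $Q_\tau$-predecessor of $x$, so that $E_\tau(y,x)$ holds. For each $\sigma\ne\tau$, the element $y$ has a $U_\sigma$-successor. This is an $E_\sigma$-successor at which $\sigma$ matches. So $\pi$ matches at $y$.

The element $y$ lies in $\exists Q_\tau$, and the image of every other node has an incoming $H$-, $V$- or $E_\sigma$-edge. So none of them lies in $F$.

(2) Take a tiled grid of cells that extends $w$. Add a disjoint copy of each defect, with only its edges and positive labels, and trace it.

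For each cell $x$ and defect $\tau$, add an element $y_{x\tau}$. Link it to $x$ by $Q_\tau$ and $E_\tau$, and to the root of the copy of each $\sigma\ne\tau$ by $U_\sigma$ and $E_\sigma$. Link $b$ to the root of the copy of every $\sigma$ by $U_\sigma$ and $E_\sigma$, and put $F=\{b\}$.

This is a model, and $\pi$ matches at $b$. The only other elements with outgoing $E$-edges are the $y_{x\tau}$. The only $E_\tau$-successor of $y_{x\tau}$ is $x$, where $\tau$ does not match. ∎

### 5.2. Expansion and Contraction

**Theorem 5.2.** *There is a DL-Lite$_{\mathcal{FR}}$ TBox without functionality for which instance checking after ABox expansion is undecidable under each of $\mathbb L^s_\subseteq$, $\mathbb L^s_\#$ and $\mathbb L^a_\#$. The inserted fact and the query can be fixed.*

*Proof.* Let $\mathcal T$ consist of $\mathcal T_1$, of $\mathcal T(\pi,W)$ for fresh roles $W_v$, and of
$$G\sqsubseteq\exists W_\pi,\qquad\exists W_\pi^-\sqsubseteq\neg F,\qquad\exists W_v\sqsubseteq\exists W_u^-\ \text{ for each edge }u\to v\text{ of }\pi.$$
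A traced match also satisfies the last group of axioms. We expand $\mathcal T\cup\mathcal A'_w$ by $G(a)$, and show that $F(b)$ holds afterwards iff $w$ is unsolvable. Note that $G$ and all $W_v$ are nonempty in every model of the target.

*Case 1: $w$ is unsolvable.* Let $\mathcal I$ be a model of the KB. We define a model $\mathcal J_0$ of the target.

If $W_\pi^{\mathcal I}\ne\emptyset$, add $G(a)$ if it is missing. If $a$ has no $W_\pi$-edge, also add one to an element that is already in the range of $W_\pi$.

If $W_\pi^{\mathcal I}=\emptyset$, then $G$ and all $W_v$ are empty in $\mathcal I$. Add $G(a)$ and trace the match of Lemma 5.1(1), with a single $W_\pi$-edge that starts at $a$.

Let $X=\mathit{diff}(\mathcal I,\mathcal J_0)$. In both situations $\mathcal J_0$ changes exactly one atom for each symbol of $X$, and every model of the target changes every symbol of $X$. A model that falsifies $F(b)$ also changes $F\notin X$. It is therefore strictly farther from $\mathcal I$ than $\mathcal J_0$ in all three distances.

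*Case 2: $w$ is solvable.* Let $\mathcal I$ be the model of Lemma 5.1(2), with $G$ and all $W_v$ empty, and let $X$ be the set of these symbols. Every model of the target changes all of $X$. It also changes a further symbol, since otherwise $\pi$ would match in $\mathcal I$ at an element outside $F$.

Now add $G(a)$, trace the match at $b$ with $W_\pi=\{(a,b)\}$, and delete $F(b)$. This gives a model of the target that changes exactly one atom for each symbol of $X\cup\{F\}$. It is closest to $\mathcal I$ in all three distances. ∎

**Theorem 5.3.** *There is a DL-Lite$_{\mathcal{FR}}$ TBox without functionality for which instance checking after ABox contraction is undecidable under $\mathbb L^s_\subseteq$ and $\mathbb L^s_\#$. The removed fact and the query can be fixed.*

*Proof.* Let $v$ range over the nodes of $\pi$ other than the root. Let $\mathcal T$ consist of $\mathcal T_1$, of $\mathcal T(\pi,W)$, and of
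$$G\sqsubseteq\exists W_\pi,\qquad\exists W_\pi^-\sqsubseteq\mathit{On},\qquad\exists W_v\sqsubseteq\mathit{On}.$$
The ABox consists of $\mathcal A'_w$, $G(a)$, $W_\pi(a,b)$ and all $\exists W_v(b)$. We contract $\mathit{On}(b)$ and query $G(a)$. Every model of the target differs from every model of the KB on all symbols of
$$X=\{\mathit{On},W_\pi\}\cup\{W_v\mid v\text{ not the root}\}.$$

*Case 1: $w$ is unsolvable.* In a model $\mathcal I$ of the KB, take the match of Lemma 5.1(1), say at $y$. It avoids $b$. Reinterpret the roles $W_v$ by tracing it, and set $W_\pi=\Delta\times\{y\}$ and $\mathit{On}=\Delta\setminus\{b\}$. This is a model of the target that changes only $X$. So no closest model changes $G$, and $G(a)$ holds after contraction.

*Case 2: $w$ is solvable.* In the model of Lemma 5.1(2), trace the match $\mu$ at $b$, and set $W_\pi=\{(a,b)\}$, $G=\{a\}$ and $\mathit{On}=\Delta$. For each edge $u\to v$ labelled $P$, also add $W_v(b,\mu(v))$ and $P(b,\mu(v))$. This gives a model $\mathcal I$ of the KB.

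The pattern $\pi$ still matches only at $b$. Indeed, no range of $H$, $V$ or an $E_\tau$ has changed, and no edge of these roles enters $b$.

A model of the target that changed only $X$ would keep $G(a)$, and so would yield a match of $\pi$ in $\mathcal I$ at an element other than $b$. Hence there is no such model. Emptying all symbols of $X\cup\{G\}$ therefore gives a closest model, and it falsifies $G(a)$. ∎

As in Section 4.3, it follows that optimal approximations are not computable in these cases.

## 6. Decidable Cases

Ordinary instance checking in DL-Lite$_{\mathcal{FR}}$ is decidable. So for both operations it suffices to consider whether $\alpha$ holds throughout $\mathit{Res}(\mathcal K,\theta)$ for a single target $\theta$.

### 6.1. The Local Atom-based Semantics

**Proposition 6.1.** *Under $\mathbb L^a_\#$, instance checking after ABox expansion or contraction in DL-Lite$_{\mathcal{FR}}$ is r.e.*

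*Proof.* We claim that $\alpha$ holds throughout $\mathit{Res}(\mathcal K,\theta)$ iff either $\theta\models\alpha$ or, for some $d$,
$$\mathcal K\models\mathit{near}_d(\theta)\wedge\bigwedge_{j\le d}\bigl(\mathit{near}_j(\theta\wedge\neg\alpha)\to\mathit{near}_{j-1}(\theta)\bigr).$$
If $\mathcal K\models\mathit{near}_d(\theta)$ for some $d$, then the remaining conjuncts say exactly that no closest model falsifies $\alpha$. Otherwise, by compactness, some model of $\mathcal K$ is at infinite distance from all models of $\theta$. Then $\mathit{Res}(\mathcal K,\theta)=\mathit{Mod}(\theta)$. This proves the claim, and the condition in it is r.e. ∎

**Theorem 6.2.** *Under $\mathbb L^a_\#$, instance checking after ABox expansion or contraction in DL-Lite$_{core}$ is decidable.*

*Proof.* By Proposition 6.1, it suffices to enumerate the negative instances. We use that satisfaction of a DL-Lite$_{core}$ TBox depends only on which types occur.

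Call $\mathcal I$ *simple* if $\Delta$ splits into finitely many blocks, each a singleton or infinite, such that the truth of an atom depends only on its symbol and the blocks of its arguments. We require the input constants to be singletons. Up to isomorphism, simple interpretations have finite descriptions. First-order sentences can be evaluated on them, since a quantifier need only try the singletons, the elements already chosen, and one new element of each infinite block.

*Step 1: simple models suffice.* Let $\mathcal I\models\mathcal K$, and let $\mathcal J$ be closest to $\mathcal I$ with $\mathcal J\not\models\alpha$. Let $C$ consist of the input constants and, if $\mathcal I\ominus\mathcal J$ is finite, of all elements occurring in it.

Call a role name $P$ *wide* if its domain and range in $\mathcal I$ are both infinite. For such $P$, let $O_P=P^{\mathcal I}\setminus C^2$. Its domain $X_P$ and range $Y_P$ are infinite. Put
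$$N_P=(X_P\times Y_P)\setminus C^2\ \supseteq\ O_P.$$
Obtain $\mathcal I'$ from $\mathcal I$ by adding $N_P$ to every wide $P$. Types and atoms over $C$ are unchanged, so $\mathcal I'\models\mathcal K$.

To see that $\mathcal I'$ is simple, let $C_1$ be the union of $C$ with all finite domains and ranges of roles. For $x,y\notin C_1$, the atom $P(x,y)$ holds in $\mathcal I'$ iff $P$ is wide, $x$ is in its domain and $y$ is in its range. So we may group the elements outside $C_1$ by their type and their edges to and from $C_1$. We then split $C_1$ and the finite groups into singletons.

Next, $\mathcal I'$ is no closer to $\mathit{Mod}(\theta)$ than $\mathcal I$ is. Let $\mathcal J'\models\theta$ be at finite distance from $\mathcal I'$. Each element of $X_P$ is the source, and each element of $Y_P$ the target, of infinitely many pairs in $N_P$. So $P^{\mathcal J'}\cap N_P$ still has domain $X_P$ and range $Y_P$. Replacing it by $O_P$, for each wide $P$, preserves all types and all atoms over $C$. This gives a model $\mathcal J''$ of $\theta$ with $\mathcal I\ominus\mathcal J''\subseteq\mathcal I'\ominus\mathcal J'$.

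If $\mathcal I\ominus\mathcal J$ is infinite, then $\mathcal I'$ is therefore at infinite distance from $\mathit{Mod}(\theta)$. If it is finite, then $O_P\subseteq P^{\mathcal J}$. Adding the $N_P$ to $\mathcal J$ then gives a model of $\theta\wedge\neg\alpha$ whose difference from $\mathcal I'$ is $\mathcal I\ominus\mathcal J$, so it is closest to $\mathcal I'$.

Thus an instance is negative iff some simple model of $\mathcal K$ meets one of two conditions:

- (a) it satisfies $\mathit{near}_j(\theta\wedge\neg\alpha)\wedge\neg\mathit{near}_{j-1}(\theta)$ for some $j$;
- (b) it is at infinite distance from $\mathit{Mod}(\theta)$, and $\theta\not\models\alpha$.

Condition (a) is r.e. Whether $\theta\models\alpha$ is decidable, for instance by translation into $C^2$. It remains to decide whether the distance in (b) is infinite.

*Step 2: a computable bound on finite distances.* Let $\mathcal I$ be simple, now with $C$ as its set of singletons, and let $\mathcal J\models\theta$ be at finite distance from it. Form $Z\supseteq C$ by adding, for each role $R$, one element of $(\exists R)^{\mathcal J}$ if there is any, and one $R$-successor in $\mathcal J$ of each element of $C$ that has one. The size of $Z$ is bounded computably in $|C|$ and $|\Sigma|$.

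Define $\mathcal J^*$ as follows.

- Atoms with an argument outside $Z$ are as in $\mathcal I$.
- Concept atoms over $Z$ and role atoms over $C$ are as in $\mathcal J$.
- For $(x,y)\in Z^2\setminus C^2$, the atom $P(x,y)$ holds iff $x\in(\exists P)^{\mathcal J}$ and $y\in(\exists P^-)^{\mathcal J}$.

Each $z\in Z$ has the same type in $\mathcal J^*$ as in $\mathcal J$. The choice of $Z$ supplies all the edges it needs. Conversely, if $z$ has an $R$-edge leaving $Z$, then it has infinitely many in $\mathcal I$, and some of them survive in $\mathcal J$.

Each element outside $Z$ keeps its type from $\mathcal I$. This type occurs in $\mathcal J$, at the untouched members of its block. So $\mathcal J^*\models\theta$, and $|\mathcal I\ominus\mathcal J^*|\le|\Sigma|\,|Z|^2$. Finiteness of the distance can therefore be decided by evaluating a single sentence $\mathit{near}_d(\theta)$. ∎

### 6.2. The Local Symbol-based Semantics

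We use that the first-order theory of the subsets of a countably infinite set, with inclusion and the relation $|X|\le|Y|$, is decidable [8].

**Theorem 6.3.** *Under $\mathbb L^s_\subseteq$ and $\mathbb L^s_\#$, instance checking after ABox expansion or contraction in DL-Lite$_{\mathcal F}$ is decidable.*

*Proof.* Split $\Delta$ into blocks: a singleton for each input constant, and the rest. The *outline* of an interpretation is the following tuple of sets. It lists the extensions of the concept names. For each role name $P$ and blocks $\beta,\gamma$, it lists the domain $X^P_{\beta\gamma}$ and the range $Y^P_{\beta\gamma}$ of $P\cap(\beta\times\gamma)$.

A tuple is the outline of an interpretation satisfying the functionality assertions of $\mathcal T$ iff, for each $P$:

- $X^P_{\beta\gamma}\subseteq\beta$ and $Y^P_{\beta\gamma}\subseteq\gamma$, and these two sets are both empty or both nonempty;
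- if $(\mathsf{funct}\ P)\in\mathcal T$, then the $X^P_{\beta\gamma}$ are pairwise disjoint and $|X^P_{\beta\gamma}|\ge|Y^P_{\beta\gamma}|$;
- if $(\mathsf{funct}\ P^-)\in\mathcal T$, then the same holds with $X$ and $Y$ exchanged.

Necessity is clear. For sufficiency, connect each pair of sets by their product, a surjection, the inverse of a surjection, or a bijection, according to which assertions are present.

The truth of concept inclusions and membership assertions can be read off the outline. If two outlines agree on a symbol, then a realisation of one can be reused for that symbol in the other.

Hence, for $\Gamma\subseteq\Sigma$ and $\psi\in\{\theta,\theta\wedge\neg\alpha\}$, the statement "some model of $\psi$ agrees with $\mathcal I$ outside $\Gamma$" is expressed by a formula $\rho_\Gamma(\psi)$ of the above theory about the outline of $\mathcal I$.

An instance is negative iff, for some $\Gamma$, the outline of some model of $\mathcal K$ satisfies $\rho_\Gamma(\theta\wedge\neg\alpha)$ and falsifies $\rho_{\Gamma'}(\theta)$ for every smaller $\Gamma'$. Here "smaller" refers to inclusion or to cardinality, as the semantics requires. This condition is a sentence of a decidable theory. ∎

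### 6.3. Global Semantics

**Proposition 6.4.** *Under $\mathbb G^a_\#$, $\mathbb G^s_\subseteq$ and $\mathbb G^s_\#$, instance checking after ABox expansion or contraction in DL-Lite$_{\mathcal{FR}}$ is decidable.*

*Proof.* Describe a pair $(\mathcal I,\mathcal J)$ using two copies of $\Sigma$. In $C^2$ we can state that the domain is infinite, that $\mathcal I\models\mathcal K$, that $\mathcal J\models\theta$ and, optionally, that $\mathcal J\not\models\alpha$.

We can also state that $\mathcal I$ and $\mathcal J$ agree outside a given set of symbols, or that they differ in at most $d$ atoms. For the latter, we name the arguments of these atoms by fresh singleton predicates. Satisfiability in $C^2$ is decidable [10]. So we can find the minimal distances and test whether one of them is attained with $\mathcal J\not\models\alpha$, provided that the search for $d$ ends.

It does end. Both $\mathcal K$ and $\theta$ have models in which each constant has finitely many edges: canonical models [4], or the empty interpretation for a contraction target. Let $\mathcal I$ be the disjoint union of such a model of $\mathcal K$ and a copy of such a model of $\theta$. Exchanging each input constant with its copy turns $\mathcal I$ into a model of $\theta$, and changes finitely many atoms. ∎

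This completes Table 1.

## 7. Related Work

### 7.1. Evolution of Propositional and DL Knowledge Bases

In propositional logic, $\mathbb L^a_\#$ is Forbus's operator [9], for which Eiter and Gottlob proved entailment $\Pi^p_2$-complete [7].

For DL-Lite, De Giacomo et al. [5] proposed to approximate inexpressible results of update and erasure. Kharlamov et al. [13] identified a fragment that is closed under evolution, and studied approximations for $\mathbb L^a_\subseteq$. Qi et al. [16] computed maximal approximations for two revision operators.

The closest work is [19], whose framework we use. Its Theorems 4.7 and 4.8 show that results of local ABox evolution may lie outside DL-Lite$_{\mathcal{FR}}$. They leave open whether a stronger decidable logic suffices, and whether one can reason about the results at all. We know of no earlier undecidability result for the three local semantics studied here.

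### 7.2. Other Forms of Minimisation

Baader et al. [1] showed that inclusion-minimal change with complex effects leads to undecidability in an expressive DL. Di Stefano et al. [6] proved that concept satisfiability in minimal models is undecidable for $\mathcal{EL}$. In both settings the minimisation ranges over unbounded sets of atoms, whereas Theorem 4.2 changes a constant number. Cost-based semantics for inconsistent KBs [2] minimise a number, but do so globally, as in the decidable case $\mathbb G^a_\#$.

### 7.3. Queries with Negation and Inseparability

Describing the defects of a grid by queries with negation or inequality is due to work on query answering, notably Rosati's [18]. Gutiérrez-Basulto et al. [11] used role inclusions to obtain undecidability for single queries. Lemma 5.1 adapts these ideas to a tree-shaped pattern. The new part of Section 5 is the passage from matches to evolution.

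Marcinkowski and Ostropolski-Nalewaja [15] recently proved that queries with safe negation are undecidable already over DL-Lite$_{core}$. Theorems 6.2 and 6.3 show that this does not carry over to our problems. The reduction of roles to sets in Theorem 6.3 follows the treatment of model inseparability for DL-Lite by Konev et al. [14].

## 8. Conclusions and Future Work

We have determined when instance checking after ABox expansion and contraction is decidable, for six model-based semantics and three DL-Lite logics. Under local minimisation, functional roles cause undecidability when atoms are counted, and role inclusions cause it when symbols are compared.

In the undecidable cases, every algorithm that returns sound approximations in a decidable logic must sometimes lose a fact that the semantics retains. For $\mathbb L^a_\#$-expansion in DL-Lite$_{\mathcal F}$, no effectively given first-order extension of DL-Lite with decidable instance checking captures all results.

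Our results do not give the complexity of the decidable cases, nor the exact degree of undecidability for the symbol-based semantics. It would also be useful to find syntactic conditions on TBoxes that restore decidability while allowing some functionality and role inclusions.
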